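\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\bar{w}}
\newcommand{\br}{\bar{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Distributed Dykstra: a lower bound]{The linear rate of the distributed
Dykstra's algorithm: a lower bound in terms of the round length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that, under an intersection property and some regularity, the
distributed Dykstra's algorithm has local rate $1-\Omega(1/\w)$ per round if
each round of $\w$ steps visits every vertex and edge. We show that this
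dependence on $\w$ is nearly optimal on large networks. On any connected graph
with $|V|\geq18$, and for all large $\w$, there are sets satisfying his
assumptions with constants independent of $\w$ for which a suitable order and
dual starting point give a rate no better than $1-\w^{-(1-15/|V|)}$. For steps
that update one vertex or edge at a time, we also lower the exponent in his
bound from $1$ to $1-2/(|V|+|E|+1)$, and to $0$ if the multiplier is unique.
\end{abstract}

\keywords{Distributed optimization, Dykstra's algorithm, asynchrony, lower bounds}
\maketitle
\tableofcontents

\section{Introduction}

Suppose each vertex $i$ of a connected graph $G=(V,E)$ is an agent that knows a
closed convex set $C_i\subset\R^m$ and talks only to its neighbors. Writing
$\delta_C$ for the indicator function of $C$, the agents wish to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^m}\sum_{i\in V}\big[\delta_{C_i}(x)+\tfrac12\|x-\bar x\|^2\big].
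\end{equation}
In a step of the distributed Dykstra's algorithm \cite{Pan18a}, either an agent
projects onto its set or two neighbors average their estimates. The steps are
grouped into rounds of length $\w$. Each vertex and each edge gets at least one
step per round, and the order is otherwise arbitrary. So $\w$ measures how
asynchronous the network is.

\subsection{A review of linear rates for Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk83,BD86} is block coordinate minimization on a dual
problem \cite{GM89}. Linear rates for halfspaces were obtained in
\cite{IP90,DH94}. Pang \cite{Pan18b} proved a local linear rate for the
distributed algorithm on nonpolyhedral sets under Assumption \ref{as:sets}
below. Later, Wang and Pong \cite{WP23} obtained rates for cone reducible sets,
and Park \cite{Par26} found an identity for the sharp contraction factor of the
dual objective. These two papers treat the cyclic order, in which a round uses
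each set exactly once.

\subsection{Dependence on the length of a round}

The proof in \cite{Pan18b} gives a contraction factor $1-c/\w$, and hence
$O(\w^2)$ steps for each digit of accuracy. There is reason to expect better.
For averaged consensus, which the algorithm generalizes, the factor per round
does not depend on $\w$ at all \cite{NOOT09}. Moreover, a longer round only
contains more exact minimizations. The quadratic loss known for cyclic
coordinate descent \cite{SY21} does not decide the matter, since it needs a
growing number of blocks, while here the network is fixed.

The question is how far many small steps can carry the iterate. For products of
linear projections this was studied in \cite{KKM09}, and in infinite dimensions
three subspaces can already prevent norm convergence \cite{KP17}. We work in a
fixed finite dimension, and the drift in our example comes from the dual
variables.

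\subsection{Contributions of this paper}

Our main result, Theorem \ref{thm:main}, is a lower bound. On any connected
graph with $|V|\geq18$ and for large $\w$, the asymptotic rate can be as slow as
$1-\w^{-(1-15/|V|)}$, with the dimension and all the constants of Assumption
\ref{as:sets} fixed. The sets in this statement depend on $\w$. We also give a
single problem that has arbitrarily long runs at this rate for every large $\w$.
The order of the steps and the dual starting point are chosen adversarially, as
\cite{Pan18b} allows. We do not require a round to begin with a step at every
vertex, a requirement that is removed in \cite[Section 4]{Pan18b}.

Theorem \ref{thm:upper} goes the other way. Near the solution, and for steps
that update one vertex or edge, Assumption \ref{as:sets} gives the factor
$1-c\,\w^{-(1-2/(|V|+|E|+1))}$. Thus on a tree with $|V|\geq18$, the best
exponent of $\w$ for such steps lies between $1-15/|V|$ and $1-1/|V|$. If the
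multiplier is unique, the dependence on $\w$ disappears.

We first design a trajectory and then fit convex functions to it, as in the
theory of cyclic monotonicity \cite[Section 24]{Roc70}. The idea of making
coordinate minimization circle around a level set is due to Powell \cite{Pow73},
and Bolte and Pauwels \cite{BP22} carried it out for convex functions. The new
ingredient here is a hierarchy of such cycles, each on its own time scale.

\subsection{Notation}

Bold letters denote points of $[\R^m]^{|V|}$ or tuples of such points. We write
$\mathbb B$ for the closed Euclidean unit ball, $N_C$ for the normal cone and
$\delta_C^*$ for the support function. We identify $\mathbb C$ with $\R^2$, and
$\equiv$ means congruence modulo $3$.

\section{Preliminaries}

For $i\in V$ let $A_i=\{\x:x_i\in C_i\}$, and for $e=(i,j)\in E$ let
$A_e=\{\x:x_i=x_j\}$. With $\bar\x=(\bar x,\dots,\bar x)$, the dual of
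\eqref{eq:P} amounts to minimizing
\[
F(\z)=\sum_{\alpha\in V\cup E}\delta^*_{A_\alpha}(\z_\alpha)+\tfrac12\|\x\|^2,
\qquad\text{where }\x=\bar\x-\sum_{\alpha\in V\cup E}\z_\alpha .
\]
If $F(\z)<\infty$, then $\z_e\in A_e^\perp$, and $\z_i$ vanishes outside its
$i$-th component $z_i$. We only consider such $\z$. They satisfy
\begin{equation}\label{eq:mass}
\sum_{i\in V}(x_i+z_i)=|V|\bar x .
\end{equation}
Since $G$ is connected, any $\{x_i,z_i\}_{i\in V}$ satisfying \eqref{eq:mass}
arises from some choice of the $\z_e\in A_e^\perp$. The following conditions
restate \cite[Assumption 2.2]{Pan18b}.

\begin{assumption}\label{as:sets}
There are a neighborhood $U$ of $0$ and positive constants $M_{\min}$,
$M_{\max}$, $\kappa_1,\dots,\kappa_4$ with these properties.
\begin{enumerate}
\item The solution of \eqref{eq:P} is $x^*=0$.
\item All agents have the same $\bar x$.
\item The multiplier set $M=M_1\cap M_2$ is nonempty, where
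$M_1=\prod_iN_{C_i}(0)$ and $M_2=\{(z_i):\sum_iz_i=|V|\bar x\}$.
\item (Intersection property) If \eqref{eq:mass} holds, and $x_i,p_i\in U$ and
$z_i\in N_{C_i}(p_i)$ for all $i$, then $M_{\min}\leq\|z_i\|\leq M_{\max}$, and
the hyperplanes $H_i=p_i+z_i^\perp$ satisfy
$d(\cdot,\cap_iH_i)\leq\kappa_1\max_id(\cdot,H_i)$.
\item $G$ is connected.
\item If $p\in U$ and $z\in N_{C_i}(p)$, then $\ip zp\leq\kappa_2\|z\|\|p\|^2$.
\item If $p\in U$, then each unit vector of $N_{C_i}(p)$ is within
$\kappa_3\|p\|$ of a unit vector of $N_{C_i}(0)$.
\item $d(\cdot,M)\leq\kappa_4d(\cdot,M_2)$ on $M_1$.
\end{enumerate}
\end{assumption}

We use the form of \cite[Algorithm 2.4]{Pan18b} in which each step updates one
block.

\begin{alg}\label{alg}
(Distributed Dykstra's algorithm)

\noindent 01\quad Start from any $\z$ with $F(\z)<\infty$.

\noindent 02\quad For $n=1,2,\dots$, do the following step $\w$ times:

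\noindent 03\quad\quad Choose $\alpha\in V\cup E$, and let
$\mathbf p=P_{A_\alpha}(\x+\z_\alpha)$.

\noindent 04\quad\quad Replace $(\x,\z_\alpha)$ by
$(\mathbf p,\x+\z_\alpha-\mathbf p)$.
\end{alg}

A \emph{run} is an execution in which each round chooses every
$\alpha\in V\cup E$ at least once. We write $\x^n,\z^n$ for the state after $n$
rounds. A step at $\alpha$ is the only change of $(\x,\z_\alpha)$ that preserves
their sum and achieves $\z_\alpha\in N_{A_\alpha}(\x)$. In particular, repeating
a step has no effect, so a shorter round can be padded to length $\w$. By strong
convexity, a step from $\x$ to $\x^+$ lowers $F$ by at least
$\frac12\|\x^+-\x\|^2$. Since $0\in A_\alpha$, we have
$F(\z)\geq\frac12\|\x\|^2$, and $\min F=0$.

\section{Main result}\label{sec:main}

We now state the lower bound. In this section we build a slow trajectory for one
shared primal variable. In Section \ref{sec:lift} we turn it into a run on $G$.

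\begin{thm}\label{thm:main}
(Lower bound) Let $G$ be connected with $|V|\geq18$, and let $\theta=1-15/|V|$.
There are $m\leq10|V|$, $\w_0$, and a choice of $U$ and the constants in
Assumption \ref{as:sets}, all depending only on $G$, such that the following
hold.
\begin{enumerate}
\item For each $\w\geq\w_0$, there are a problem \eqref{eq:P} satisfying
Assumption \ref{as:sets} and a run such that, for all $n\geq0$,
\begin{equation}\label{eq:slow}
\|\x^n\|\geq\tfrac12(1-\w^{-\theta})^n\|\x^0\|>0 .
\end{equation}
\item There is a single problem satisfying Assumption \ref{as:sets} such that,
for all $\w\geq\w_0$ and $n_0\geq1$, there are runs with $F(\z^0)$ arbitrarily
small that satisfy \eqref{eq:slow} for all $n\leq n_0$.
\end{enumerate}
\end{thm}

So any $r$ for which the conclusion $F(\z^{n+1})\leq rF(\z^{n-1})$ of
\cite[Theorem 3.1]{Pan18b} eventually holds along the run in (1) satisfies
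$r\geq1-4\w^{-\theta}$.

Here is the plan. The iterate follows a slowly shrinking spiral, and a round is
three turns. Six \emph{guards} secure Assumption \ref{as:sets}(8), and are
visited only when the iterate nearly satisfies their constraints. Three
\emph{movers} push the iterate along in tiny steps. By \eqref{eq:mass}, the sum
of the multipliers moves against the iterate, which appears to conflict with the
monotonicity of normal cones. Triples of \emph{carriers} resolve this conflict.
The members of a triple meet only in pairs, at the corners of a small rotating
triangle, and hold large multipliers that sum to zero. Each triple restores
monotonicity on one time scale and passes the deficit to a slower triple.

Let $L=\lfloor|V|/3\rfloor-3\geq3$. We need a parameter $\Gamma$ that is large
in terms of $L$, and then a large power $K$ of $4$. Note that $K\equiv1$. The
symbols $c',C'$ denote positive constants that depend only on $L$. The symbols
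$O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with $G$ and $\Gamma$ fixed, and
are uniform in all times and indices. Put
\[
\epsilon=K^{-L},\qquad\eta=K^{3/4}\epsilon,\qquad\rho(\tau)=e^{-\eta\tau},
\qquad d_\ell=K^\ell\epsilon\quad(0\leq\ell\leq L).
\]

\subsection{The spiral}

Let $\gamma(\tau)=(\exp(2\pi\mathrm i\tau K^{-k/2}))_{k=0}^{2L}
\in\mathbb C^{2L+1}$. The distance $\|\gamma(\tau)-\gamma(\tau')\|$ depends only
on $T=|\tau-\tau'|$, and increases for $T\leq\frac12$. Using the least $k$ with
$TK^{-k/2}\leq\frac12$, we get
\begin{equation}\label{eq:sep}
\|\gamma(\tau)-\gamma(\tau')\|\geq2\min\{T,K^{-1/2}\}\quad\text{if }T\leq K^L/2.
\end{equation}
Define unit vectors $u_\ell(\tau)=\exp(\mathrm i\tau/(120d_{\ell+1}))$ for
$0\leq\ell\leq L-2$, and $u_{L-1}=\gamma/\sqrt{2L+1}$. Let $b_0,b_1,b_2$ be the
standard basis of $\R^3$, with indices read modulo $3$. Let $\xi_\ell$ be the
piecewise affine curve with nodes
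\[
\xi_\ell(kd_\ell)=\frac{d_\ell}{\sqrt L}\,b_k\otimes
\big(1+K^{-2},u_\ell(kd_\ell)\big),\qquad k\in\mathbb Z .
\]
For $\tau\in\R$ and $j\in\mathbb Z$, define points of $\R^{25L+5}$ by
\begin{align*}
Y(\tau)&=\rho(\tau)\big(1,\gamma(\tau),\xi_0(\tau),\dots,\xi_{L-1}(\tau),0\big),\\
X_j&=Y(j\epsilon)+\big(0,\dots,0,30\epsilon\rho(j\epsilon)e^{4\pi\mathrm ij/7}\big).
\end{align*}
Let $e_0,e_1$ be the first two real coordinate vectors, so that
$\ip{e_0}{Y}=\rho$ and $\ip{e_1}{Y}=\rho\cos2\pi\tau$. For two times
$\tau\neq\tau'$, we write $\rho=\rho(\tau)$, $\rho'=\rho(\tau')$,
$\br=\max\{\rho,\rho'\}$, and
\[
T=|\tau-\tau'|,\qquad\Delta=\|Y(\tau)-Y(\tau')\|,\qquad
I=\epsilon\br^2\min\{T,1/\eta\}.
\]

\begin{lem}\label{lem:Y}
(Geometry of the spiral) For large $K$:
\begin{enumerate}
\item Where the derivatives exist, $\|Y'(\tau)\|\leq7\rho$, and
$\ip{Y'(\tau)}{Y'(\tau')}\geq\rho\rho'$ if $T\leq\frac18$.
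\item With $\Delta_0^2=(\rho-\rho')^2+\rho\rho'\|\gamma(\tau)-\gamma(\tau')\|^2$,
we have
\[
\br\min\{T,K^{-1/2}\}\leq\Delta_0\leq\Delta\leq C'\Delta_0 .
\]
\item $I\leq(\epsilon/T+2K^{-1/4})\Delta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $\|\gamma'\|^2=4\pi^2+o(1)$ and $\sum_\ell\|\xi_\ell'\|^2\leq5$.
Also $\ip{\gamma'(\tau)}{\gamma'(\tau')}\geq4\pi^2\cos\frac\pi4>27$ if
$T\leq\frac18$. The derivative of $\rho$ contributes only $O(\eta\rho)$ to $Y'$.

(2) If $\min\{\rho,\rho'\}\leq\br/2$, then $\Delta_0\geq\br/2$. Otherwise
$T\leq1/\eta$ and \eqref{eq:sep} applies. This proves the first inequality. The
components $\rho(1,\gamma)$ contribute between $\Delta_0^2$ and
$(2L+2)\Delta_0^2$ to $\Delta^2$, and the others contribute at most
$C'\br^2\min\{T,1/K\}^2$.

(3) If $T\leq K^{-1/2}$, use $\br T\leq\Delta$. Otherwise write
$I=K^{-3/4}\br^2\min\{\eta T,1\}$, and use $\br\leq K^{1/2}\Delta$ and
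$\br\min\{\eta T,1\}\leq2|\rho-\rho'|\leq2\Delta$.
\end{proof}

\subsection{The agents and their moves}

Phase $j$ takes place at time $j\epsilon$. There are $3L+9\leq|V|$ active
agents. For each $\beta\in\{0,1,2\}$:
\begin{itemize}
\item mover $\beta$ visits the phases $j\equiv\beta$;
\item carrier $(\ell,\beta)$, where $0\leq\ell\leq L-1$, visits the multiples
$j$ of $K^\ell$ with $j\not\equiv\beta$;
\item guards $(\beta,+)$ and $(\beta,-)$ visit at the times in
$\beta+1+3\mathbb Z$ and $\beta+\frac52+3\mathbb Z$ respectively.
\end{itemize}
We call $\ell$ the level, and $L-1$ the top level. Each visit of
$(\ell+1,\beta)$ is also a visit of $(\ell,\beta)$, and each visit of
$(\beta,\pm)$ is also a visit of $(L-1,\beta)$. Let $a_\pm=-e_0\pm2e_1$. Then
$\ip{a_\pm}{X_j}=\rho(j\epsilon)$ at the visits of $(\beta,\pm)$.

For a quantity $g$ that depends on the phase, let $[g]_\alpha^j$ be the average
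of its values at the last visit $\leq j$ and the first visit $>j$ of agent
$\alpha$. Put $c_*=10^6$, $c_\ell=30^\ell(c_*+\frac13)$,
$\nu_k=(1,1,1)-3b_k$, and
\[
P_{\ell,k}=\Gamma\sqrt LK^2d_\ell\,\rho(kd_\ell)\,\nu_k\otimes
\big({-1},u_\ell(kd_\ell)\big),
\]
placed in the coordinates of $\xi_\ell$. The multiplier $z_\alpha^j$ held after
phase $j$ is $c_*[X]^j_\alpha$ for a mover, $\Gamma[\rho]^j_\alpha a_\pm$ for a
guard, and
\begin{equation}\label{eq:carrier}
z^j_{(\ell,\beta)}=-c_\ell[Y]^j_{(\ell,\beta)}+S+Q+D
\end{equation}
for a carrier. The last three terms are as follows.
\begin{itemize}
\item $S=c_{\ell+1}[Y]^j_{(\ell+1,\beta)}$ if $\ell\leq L-2$, and
$S=-z^j_{(\beta,+)}-z^j_{(\beta,-)}$ if $\ell=L-1$.
\item With $k=\lfloor j/K^\ell\rfloor$, the term $Q$ is $P_{\ell,k}$,
$P_{\ell,k+1}$ or $-P_{\ell,k}-P_{\ell,k+1}$ according as $\beta\equiv k$, $k+1$
or $k+2$.
\item $D=0$ unless $\ell=0$ and $\beta\equiv j+2$. In that case, $D$ is defined
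by
\begin{equation}\label{eq:cons}
X_j+\sum_\alpha z_\alpha^j=0 .
\end{equation}
\end{itemize}
A multiplier changes only at the visits of its owner. In \eqref{eq:cons} the
terms $Q$ cancel, the first two terms of \eqref{eq:carrier} telescope with the
guards, and $3c_0=3c_*+1$. Hence $\|D\|\leq C'\epsilon\rho$.

Let $\phi_\alpha=z_\alpha^j-z_\alpha^{j-1}$. At phase $kK^\ell$, the term $Q$
changes by $\pm(P_{\ell,k-1}+P_{\ell,k}+P_{\ell,k+1})$. Since
$\nu_0+\nu_1+\nu_2=0$, we find that $\|\phi_\alpha\|/\rho$ is $O(Kd_\ell)$ for a
carrier, $O(\eta)$ for a guard and $O(\epsilon)$ for a mover. For a top carrier,
\begin{equation}\label{eq:Phi}
\frac{\|\phi_\alpha\|}{\rho}=\Phi+O(1/K),\qquad
\Phi=\Gamma\sqrt LK\Big\|\sum_{k=-1}^1\nu_k\otimes u_{L-1}(k/K)\Big\|=\Theta(1).
\end{equation}

A \emph{move} of $\alpha$ to $p$ takes the shared iterate from its current value
$x$ to $p$, and adds $x-p$ to the multiplier of $\alpha$. Phase $j$ starts at
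$X_{j-1}$. First the mover moves to $X_j$, which adds $v_j=X_{j-1}-X_j$ to its
multiplier. Then the visitors take turns for $R_j$ cycles, with the mover last.
In each cycle, visitor $\alpha$ adds $\phi_\alpha/R_j$ to its multiplier, except
that the mover adds $(\phi_\alpha-v_j)/R_j$. By \eqref{eq:cons}, each cycle ends
at $X_j$. So each visitor moves to one and the same point $X_j+o_\alpha$
throughout the phase, and the mover has offset $o_\alpha=0$.

If the highest level present is $\ell\leq L-2$, we take $R_j=K^{\ell+3}$. If the
top level is present, we take
\begin{equation}\label{eq:R}
R_j=\lceil\Phi^2K/(12\Gamma\eta)\rceil .
\end{equation}
In that case the top carrier with $\beta\equiv j-1$, called the \emph{leader},
goes first, and the other top carrier goes second. Always $R_j\leq K^{L+1}$. An
offset is the sum of the increments still to come in the cycle, so
\begin{equation}\label{eq:off}
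o_\alpha=-\phi_\alpha/R_j=O(\rho\eta/K)\text{ for a leader},\qquad
o_\alpha=O(\rho\epsilon K^{-5/4})\text{ otherwise}.
\end{equation}
There are $O(K^{L+3})$ moves per unit of time.

\subsection{Convexity along the trajectory}

Fix an agent. Let its visits be at times $\tau_r$, $r\in\mathbb Z$, with
$\tau_0\leq0<\tau_1$, and put $\rho_r=\rho(\tau_r)$ and $Y_r=Y(\tau_r)$. Let
$p_r$ be the point it moves to at visit $r$, let $\zeta_r$ be the multiplier it
holds afterwards, and let $\phi_r=\zeta_r-\zeta_{r-1}$. Define $h_r$ by
$h_{r+1}-h_r=\ip{\zeta_r}{p_{r+1}-p_r}$ and $\lim_{r\to\infty}h_r=0$, and let
\[
W(r,s)=h_r-h_s-\ip{\zeta_s}{p_r-p_s}.
\]
Then $W(r,s)=0$ for $r\in\{s,s+1\}$, and $W$ is bilinear in the points and the
multipliers. Summation by parts gives
\begin{equation}\label{eq:flux}
W(r,s)=\begin{cases}\sum_{r<q\leq s}\ip{\phi_q}{p_q-p_r}&\text{if }r<s,\\
\sum_{s<q\leq r}\ip{\phi_q}{p_r-p_q}&\text{if }s<r.\end{cases}
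\end{equation}
Also, if affine functions $\Lambda_q$ have gradients $\zeta_q$ and satisfy
$\Lambda_q(p_q)=\Lambda_{q-1}(p_q)$, then
\begin{equation}\label{eq:aff}
W(r,s)=\Lambda_r(p_r)-\Lambda_s(p_r).
\end{equation}
From now on, $\br,T,\Delta,I$ refer to the times $\tau_r,\tau_s$.

\begin{prop}\label{prop:W}
(Strict convexity) Let $\Gamma$ and then $K$ be large. For each active agent and
$r\notin\{s,s+1\}$, we have
$W(r,s)\geq\max\{(\rho_r-\rho_s)^2,\epsilon^2\br^2\}$. For a mover,
$W(r,s)\geq4000\Delta^2$.
\end{prop}

We first look at the rotating triangles. Let $W_Q$ be the contribution of the
term $Q$ to $W(r,s)$ when all offsets are set to zero.

\begin{lem}\label{lem:Q}
(Triangles) Let $r\notin\{s,s+1\}$. If $\ell=L-1$ or $T\leq120d_{\ell+1}$, then
\[
W_Q\geq\tfrac1{20}\Gamma d_{\ell+1}^2\rho_r\rho_s
\|u_\ell(\tau_r)-u_\ell(\tau_s)\|^2-o(\Delta^2).
\]
In the remaining case, $W_Q\geq-o(\Delta^2)$.
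\end{lem}

\begin{proof}
Write $u^k=u_\ell(kd_\ell)$ and $B=\Gamma d_{\ell+1}^2$. The number
$\delta=\|u^{k+1}-u^k\|=O(1/K)$ does not depend on $k$. Suppose first that
$\rho$ is replaced by the constant $1$, and call the resulting value $W^0$. Then
\begin{equation}\label{eq:pair}
\ip{P_{\ell,k'}}{\xi_\ell(kd_\ell)}
=-B\ip{\nu_{k'}}{b_k}\big(K^{-2}+\tfrac12\|u^k-u^{k'}\|^2\big),
\end{equation}
where $\ip{\nu_{k'}}{b_k}$ is $-2$ if $k\equiv k'$ and $1$ otherwise. It follows
that each value of $Q$ has equal inner products with the points of the two
visits between which it is held. So $h$ is constant, and
$W^0=\ip{\zeta_s}{p_s-p_r}$. Let $\tau_r=kd_\ell$ and $\tau_s=k'd_\ell$.

If $k'+1\equiv\beta$, put $\chi=\|u^k-u^{k'+1}\|$. Then $|k-k'-1|\geq2$, and
$W^0=\frac B2(\chi^2-\delta^2)$. If $k'+2\equiv\beta$, choose
$k''\in\{k',k'+1\}$ with $k''\equiv k$, and put $\chi=\|u^k-u^{k''}\|$. Then
$|k-k''|\geq3$, and
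\[
W^0\geq B\big(\tfrac12\delta^2+\chi^2-\tfrac12(\chi+\delta)^2\big)
=B(\tfrac12\chi^2-\chi\delta).
\]
In both cases $W^0\geq-B\delta^2/2$. If $\ell\leq L-2$ and $T>120d_{\ell+1}$,
then $\Delta\geq\br d_{\ell+1}$, so $\rho_r\rho_sW^0\geq-o(\Delta^2)$.

Suppose that $\ell\leq L-2$ and $T\leq120d_{\ell+1}$, or that $\ell=L-1$ and
$T\leq K^L/4$. Chords of $u_\ell$ that span two and three phases of level $\ell$
have lengths $(2-o(1))\delta$ and $(3-o(1))\delta$. In the stated range, longer
spans give chords at least this long, by monotonicity and \eqref{eq:sep}. So
$\chi\geq1.9\delta$ in the first case and $\chi\geq2.9\delta$ in the second.
Therefore
\[
W^0\geq0.15B\chi^2\geq\tfrac B{20}(\chi+\delta)^2\geq\tfrac B{20}\|u^k-u^{k'}\|^2.
\]
If $\ell=L-1$ and $T>K^L/4$, then $\rho_r\rho_s=o(\Delta^2)$. So the claimed
bounds hold for $\rho_r\rho_sW^0$ in all cases.

It remains to show that $W_Q=\rho_r\rho_sW^0+o(\Delta^2)$. For $|k-k'|\leq1$,
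the value \eqref{eq:pair} is $O(K^{-2})$, and neighboring values of $\rho$ have
ratio $1+O(\eta d_\ell)$. So each increment of $h$ is
$O(K^{-2}\eta d_\ell\rho_q^2)$, and $h_r-h_s=O(K^{-5/4}I)$. Next, replacing the
factors $\rho$ inside $\zeta_s$ by $\rho_s$ changes $\ip{\zeta_s}{p_s-p_r}$ by
\[
O(\eta)B\big(K^{-2}\br^2+\rho_r\rho_s\|u^k-u^{k'}\|^2\big)=O(\eta\Delta^2).
\]
Finally, replacing $\rho_s^2$ by $\rho_r\rho_s$ in $\ip{\zeta_s}{p_s}$ costs
$O(K^{-2}\br|\rho_r-\rho_s|)=O(K^{-5/4}I)$. Lemma \ref{lem:Y}(3) completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
For movers and carriers it suffices to prove $W\geq\Delta^2$, by Lemma
\ref{lem:Y}(2). We repeatedly apply \eqref{eq:aff} to the affine function
\begin{equation}\label{eq:mid}
x\mapsto\tfrac12\|x\|^2-\tfrac12\ip{x-a}{x-b},
\end{equation}
which has gradient $\frac12(a+b)$ and agrees with $\frac12\|x\|^2$ at $a$ and
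$b$. There are four cases.

\textbf{Case 1: Movers.} By \eqref{eq:mid},
$W=\frac{c_*}2\ip{p_r-p_s}{p_r-p_{s+1}}$. Up to scaling, the last complex
coordinates of these points are vertices of a regular heptagon, and those of
$p_s,p_{s+1}$ are adjacent. If the factors $\rho$ were equal, this coordinate
would contribute a nonnegative amount. So it contributes at least
$-O(\epsilon^2\br^2\min\{\eta T,1\})=-o(\Delta^2)$.

The other coordinates contribute $\ip{Y_r-Y_s}{Y_r-Y_{s+1}}$. If
$T\leq\frac1{16}$, this is at least
$(\frac12-o(1))\br^2T^2\geq\Delta^2/100$ by Lemma \ref{lem:Y}(1). If
$T>\frac1{16}$, it is $(1+o(1))\Delta^2$. Hence $W\geq4000\Delta^2$.

\textbf{Case 2: Guards.} Applying \eqref{eq:mid} to the scalar $\ip{a_\pm}x$
shows that, without offsets,
\[
W=\tfrac\Gamma2(\rho_r-\rho_s)(\rho_r-\rho_{s+1})
\geq\tfrac\Gamma5(\rho_r-\rho_s)^2.
\]
By \eqref{eq:off} and \eqref{eq:flux}, the offsets add
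$O(\epsilon\br|\rho_r-\rho_s|)$. Since $|\rho_r-\rho_s|\geq\eta\br$ and
$\epsilon=o(\eta)$, the claim follows.

Before the last two cases, we record two bounds that hold for every carrier.
Since $\|Y_{s+1}-Y_s\|\leq14\br d_\ell\leq14\Delta$, the first term of
\eqref{eq:carrier} contributes
\begin{equation}\label{eq:own}
-\tfrac{c_\ell}2\ip{Y_r-Y_s}{Y_r-Y_{s+1}}\geq-8c_\ell\Delta^2 .
\end{equation}
Also, the $\|\phi_q\|$ in \eqref{eq:flux} sum to $O(K\br\min\{T,1/\eta\})$. So
the offsets at visits where the carrier does not lead contribute
$O(K^{-1/4}I)=o(\Delta^2)$.

\textbf{Case 3: Carriers with $\ell\leq L-2$.} By the definition of $W$, the
term $D$ contributes at most $C'I$ in absolute value.

\textbf{Case 3a: $T\leq120d_{\ell+1}$.} For the term $S$, each nonzero summand
in \eqref{eq:flux} is a positive multiple of the inner product of two forward
chords of $Y$ in a time window shorter than $\frac18$. It is nonnegative by
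Lemma \ref{lem:Y}(1). Since
$\|u_\ell(\tau_r)-u_\ell(\tau_s)\|\geq T/(240d_{\ell+1})$ and
$\Delta\leq7\br T$, Lemma \ref{lem:Q} gives
$W_Q\geq(c'\Gamma-o(1))\Delta^2$. Also $I\leq2\Delta^2$. So for large $\Gamma$,
\[
W\geq(c'\Gamma-8c_\ell-2C'-o(1))\Delta^2\geq\Delta^2.
\]

\textbf{Case 3b: $T>120d_{\ell+1}$.} Now $\Delta\geq120\br d_{\ell+1}$ and
$I=o(\Delta^2)$. Let $a,b$ be the two points of $Y$ that are averaged in $S$
after visit $s$, and let $a',b'$ be those after visit $r$. They lie within
$15\br d_{\ell+1}\leq\Delta/8$ of $Y_s$ and $Y_r$ respectively. By
\eqref{eq:mid}, the term $S$ contributes
\[
\tfrac{c_{\ell+1}}2\big(\ip{Y_r-a}{Y_r-b}-\ip{Y_r-a'}{Y_r-b'}\big)
\geq\tfrac13c_{\ell+1}\Delta^2=10c_\ell\Delta^2 .
\]
With \eqref{eq:own} and Lemma \ref{lem:Q}, this gives $W\geq\Delta^2$.

\textbf{Case 4: Top carriers.} Here $\Delta\geq\br/K$, so
$\eta\br^2=o(\Delta^2)$ because $L\geq3$. Between two visits of a guard at which
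$\rho$ takes the values $\rho',\rho''$, represent its share of $S$ by
\[
x\mapsto-\tfrac\Gamma2\big((\rho'+\rho'')\ip{a_\pm}x-\rho'\rho''\big).
\]
Consecutive functions agree at the guard's visits, so \eqref{eq:aff} applies.
Adding the shares of the two guards gives
\[
\Lambda_s(x)=2\Gamma\rho_s\ip{e_0}x+\Gamma\rho_s^2
+O\big(\eta\rho_s(\rho_s+\|x\|)\big).
\]
So $S$ contributes
\begin{equation}\label{eq:S}
\Gamma(\rho_r-\rho_s)^2+2\Gamma(\rho_r^2-\rho_s^2)+o(\Delta^2).
\end{equation}
The middle term has no fixed sign, and \eqref{eq:R} is chosen to cancel it. Let
$o_q$ be the offset at visit $q$ if the carrier leads, and zero otherwise. For
$r<s$, by \eqref{eq:flux} these offsets contribute
\[
\sum_{r<q\leq s}\ip{\phi_q}{o_q}-\ip{\zeta_s-\zeta_r}{o_r}.
\]
The last term is $O(\eta\br^2)$, since $\|\zeta_q\|=O(K\rho_q)$. The carrier
leads at times spaced $3/K$ apart, and at those times
$\ip{\phi_q}{o_q}=-(12\Gamma\eta/K)\rho_q^2(1+O(1/K))$ by
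\eqref{eq:Phi}--\eqref{eq:off}. The sum of these $\rho_q^2$ is
$\frac K{6\eta}(\rho_r^2-\rho_s^2)+O(\br^2)$. So the contribution is
\begin{equation}\label{eq:fric}
-2\Gamma(\rho_r^2-\rho_s^2)+O(K^{-1/4}I)+O(\eta\br^2).
\end{equation}
The same formula results for $s<r$. Adding \eqref{eq:own}, \eqref{eq:S},
\eqref{eq:fric} and the bound of Lemma \ref{lem:Q}, we obtain
\[
W\geq c'\Gamma\Delta_0^2-(8c_{L-1}+o(1))\Delta^2.
\]
By Lemma \ref{lem:Y}(2), this is at least $\Delta^2$ for large $\Gamma$.
\end{proof}

\section{Lifting the trajectory to the network}\label{sec:lift}

In this section, we construct the sets and prove Theorem \ref{thm:main}. To each
agent we attach a closed convex cone $N_\alpha$ that does not depend on $K$.
\begin{itemize}
\item For the top carrier $(L-1,\beta)$, it is
$\{\nu_\beta\otimes(-t,u):\|u\|\leq t\}$, in the coordinates of $\xi_{L-1}$.
\item For the guard $(\beta,\pm)$, it is the polar of
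$\{x:\|x\|\leq\pm3L\ip{e_1}x\}$.
\item For all other agents, including the inactive ones, it is $\{0\}$.
\end{itemize}
The polars of the two kinds of guard cone meet only at $0$. So these two cones
sum to the whole space.

For visit $r$ of an active agent, at phase $j$, let $Z_r$ be the segment from
$\zeta_{r-1}+\phi_r/(R_j|V|)$ to $\zeta_r$. For a mover, let $Z_r$ instead be
the convex hull of $\zeta_{r-1}+v_j/|V|$, $\zeta_{r-1}+v_j$ and $\zeta_r$. Put
$Z_r^+=Z_r+K^{-8L}\rho_r\mathbb B$.

\begin{lem}\label{lem:g}
(Robust interpolation) Each $p_r$ lies in the polar of $N_\alpha$. There are
numbers $g_r>0$, bounded for $r\geq0$, such that for all $r,s$ and
$\zeta\in Z_r^+$,
\begin{equation}\label{eq:g}
g_r+\ip\zeta{p_s-p_r}\leq g_s,\qquad\ip\zeta{p_r}-g_r\geq\tfrac12\rho_r^2,
\qquad d(\zeta,N_\alpha)=O(\rho_r).
\end{equation}
\end{lem}

\begin{proof}
The first claim is clear for guards. For a top carrier, the inner product of
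$p_r$ with $\nu_\beta\otimes(-t,u)$ is at most
$t\rho_r(-K^{-3}/\sqrt L+O(\eta/K))\leq0$. The multipliers of a top carrier are
within $O(\rho_r)$ of some $P_{L-1,k}$ with $k\equiv\beta$, and all other
multipliers are $O(\rho_r)$. This gives the last part of \eqref{eq:g}.

Let $J(\zeta)=h_s-h_r-\ip\zeta{p_s-p_r}$, so that $J(\zeta_r)=W(s,r)$ and
$J(\zeta_{r-1})=W(s,r-1)$. We claim that on $Z_r$,
\begin{equation}\label{eq:J}
J\geq0\text{ if }s=r+1,\qquad J\geq K^{-4L}\br^2\text{ if }s\notin\{r,r+1\}.
\end{equation}
Since $J$ is affine and $R_j\leq K^{L+1}$, this follows from Proposition
\ref{prop:W}, except at the mover's points $\zeta=\zeta_{r-1}+tv_j$ with
$t\in[1/|V|,1]$. For these, if $s=r-1$, then
\[
J(\zeta)=t\ip{X_{j-1}-X_j}{X_j-X_{j-3}}
\geq t(0.3\cdot900-7\cdot21-o(1))\epsilon^2\br^2 .
\]
Here we used $\cos\vartheta-\cos2\vartheta-1+\cos3\vartheta>0.3$ for
$\vartheta=4\pi/7$, which is the purpose of the heptagon. If
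$s\notin\{r-1,r\}$, let $\Delta=\|Y_s-Y_{r-1}\|$, which is at least
$3\epsilon\max\{\rho_s,\rho_{r-1}\}$. Then $\|v_j\|\leq23\Delta$ and
$\|p_s-p_r\|\leq28\Delta$, so $J(\zeta)\geq(4000-644)\Delta^2$. This proves
\eqref{eq:J}.

Now let $g_r=h_r-K^{-7L}\sum_{q\geq r}\rho_q^2$. The sum is at most
$K^{2L}\rho_r^2$. By \eqref{eq:J}, for $s\neq r$ the first inequality of
\eqref{eq:g} holds on $Z_r$ with slack $K^{-7L}\br^2$. Since
$\|p_s-p_r\|=O(\br)$, it holds on $Z_r^+$. Finally, letting either index tend to
infinity in Proposition \ref{prop:W} gives $h_r\geq\rho_r^2$, and
$\ip\zeta{p_r}-h_r\geq\rho_r^2$ for $\zeta\in\{\zeta_{r-1},\zeta_r\}$. The set
$Z_r^+$ lies within $O(\epsilon\rho_r)$ of the segment between these two points,
and the remaining claims follow.
\end{proof}

Our sets are epigraphs, and each has its own vertical coordinate. Let
$\R^m=\R^{25L+5}\times\R^V$, so that $m\leq10|V|$, and let $\{1_i\}_{i\in V}$ be
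the standard basis of $\R^V$. Put $\sigma_i=\delta^*_{N_i\cap\mathbb B}$.

\begin{lem}\label{lem:epi}
(Regularity of the sets) Let $f_i$ be convex and $1$-Lipschitz, with
$\sigma_i\leq f_i\leq\sigma_i+\kappa\|\cdot\|^2$. Then
$C_i=\{(x,y):y_i\geq f_i(x)\}$ and $\bar x=(0,-\sum_i1_i)$ satisfy Assumption
\ref{as:sets} with $U=\frac12\mathbb B$, and with constants depending only on
$G$ and $\kappa$.
\end{lem}

\begin{proof}
The normals to $C_i$ at a boundary point $(x,y)$ are $\lambda_i(\zeta,-1_i)$,
where $\lambda_i\geq0$ and $\zeta\in\partial f_i(x)\subset\mathbb B$. Also
$\partial f_i(0)=N_i\cap\mathbb B$. The choice $z_i=(0,-|V|1_i)$ proves (1) and
(3), while (2) and (5) are given.

For (4), the $y_i$-coordinate of \eqref{eq:mass} gives
$|V|/2\leq\lambda_i\leq3|V|/2$, and we have
$\lambda_i\leq\|z_i\|\leq\sqrt2\lambda_i$. A point can be brought into $H_i$ by
changing $y_i$ by at most $\sqrt2$ times its distance to $H_i$. This does not
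affect the other hyperplanes, so $\kappa_1=\sqrt{2|V|}$ works.

For $\zeta\in\partial f_i(x)$ we have
$\ip\zeta x-f_i(x)\leq f_i(2x)-2f_i(x)\leq4\kappa\|x\|^2$, which is (6). It
follows that $\ip\zeta u\leq\sigma_i(u)+5\kappa\|x\|^2$ whenever
$\|u\|=\|x\|$. So $d(\zeta,N_i\cap\mathbb B)\leq5\kappa\|x\|$, which gives (7).

For (8), let $\Psi(z)=\sum_iz_i-|V|\bar x$. Since the guard cones sum to the
whole space, $\Psi$ maps some bounded subset of $M_1$ onto a set containing a
ball $b\mathbb B$, $b>0$. Given $z\in M_1$ with $u=\Psi(z)\neq0$, take $z'$ in
that subset with $\Psi(z')=-bu/\|u\|$. Then
$z+\frac{\|u\|}{\|u\|+b}(z'-z)\in M$. The $y$-coordinates show that $\|z\|$ is at
most a constant times $1+\|u\|$. So $d(z,M)$ is at most a constant times
$\|u\|=\sqrt{|V|}\,d(z,M_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: The sets.} Fix $K$, and let $\omega>0$ be small in terms of $K$.
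For an inactive agent, let $f_i=0$. For an active agent, let $f_\alpha$ be the
supremum of $\sigma_\alpha$ and the affine functions
\begin{equation}\label{eq:minor}
x\mapsto\omega^2g_r+\omega\ip\zeta{x-\omega p_r},\qquad r\geq0,\ \zeta\in Z_r^+.
\end{equation}
For small $\omega$ their slopes have norm at most $1$. By \eqref{eq:g}, there is
a constant $C$ independent of $K$ and $\omega$ such that each of them is at most
\[
\sigma_\alpha(x)+C\omega\rho_r\|x\|-\tfrac12\omega^2\rho_r^2
\leq\sigma_\alpha(x)+\tfrac12C^2\|x\|^2 .
\]
So Lemma \ref{lem:epi} applies with a uniform $\kappa$. Since
$\sigma_\alpha(p_r)=0$, Lemma \ref{lem:g} also gives
\begin{equation}\label{eq:sub}
f_\alpha(\omega p_r)=\omega^2g_r\quad\text{and}\quad
\omega Z_r^+\subset\partial f_\alpha(\omega p_r).
\end{equation}

\textbf{Step 2: A provisional process on $G$.} Start with $x_i=X_0$ for all $i$.
Replace each move of $\alpha$ to $p$, in the phases $j\geq1$, by $K$ repetitions
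of the following: reset $x_\alpha$ to $p$, and then average along every edge in
a fixed order. One repetition multiplies $(x_i-p)_{i\in V}$ by a product of
orthogonal projections whose ranges meet only at $0$. The norm of this product
is at most some $q<1$ that depends only on $G$. By induction, after each move
all $x_i$ are within $O(q^K\rho)$ of the shared iterate of Section
\ref{sec:main}.

Let $\tilde z_\alpha$ increase by $x_\alpha-p$ at each reset of $x_\alpha$, and
choose its initial value so that $\tilde z_\alpha\to0$. Let $\tilde z_i=0$ for
inactive agents. Then $\sum_i(x_i+\tilde z_i)$ is constant, and hence zero. So
over one move, the increments of $\tilde z_\alpha/|V|$ and of the multiplier
$z_\alpha$ of Section \ref{sec:main} differ by $O(q^K\rho)$. Summing over all
future moves, we see that between moves
\[
\|\tilde z_\alpha/|V|-z_\alpha\|=O(K^{2L+3}q^K\rho).
\]
Now look inside one move. If it started from exact consensus at $x$, every $x_i$
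would stay on the segment $[x,p]$. After each reset, $\tilde z_\alpha$ would
then have gained $t(x-p)$ in total, for some $t\in[1,|V|]$. By nonexpansiveness,
the true gain differs from this by $O(q^K\rho)$. Hence after each reset during
visit $r$, and at the start with $r=0$,
\begin{equation}\label{eq:near}
d(\tilde z_\alpha/|V|,Z_r)\leq K^{-9L}\rho_r .
\end{equation}

\textbf{Step 3: The process is a run.} Give agent $i$ the primal variable
$(\omega x_i,y^{(i)})$ and the multiplier $(\omega\tilde z_i,-\lambda_i1_i)$,
where $\lambda_i=|V|+\sum_{k\in V}y_i^{(k)}$. The vectors $y^{(i)}$ start at $0$
and are averaged along with the $x_i$. A reset of $\alpha$ during visit $r$ also
sets $y^{(\alpha)}_\alpha=\omega^2g_r$.

Then \eqref{eq:mass} holds, and a reset preserves the sum of the agent's two
variables. All $y$-coordinates stay in $[0,C_K\omega^2]$, where $C_K$ does not
depend on $\omega$. So for small $\omega$, \eqref{eq:near} gives
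$\tilde z_\alpha/\lambda_\alpha\in Z_r^+$. By \eqref{eq:sub}, the new multiplier
is normal to $C_\alpha$ at the new primal point. Each reset is therefore exactly
a step of Algorithm \ref{alg}. Similarly, by \eqref{eq:sub} with $r=0$, the value
$F(\z^0)$ is at most $\omega^2$ times a constant depending on $K$. A step at an
inactive agent changes nothing.

Let round $n$ consist of the phases with $3n-3<j\epsilon\leq3n$, and one step at
each inactive agent. It uses every vertex and edge, and has at most $C_1K^{L+4}$
steps, where $C_1$ depends only on $G$. Since
$\|X_j\|^2=(2L+2+o(1))\rho(j\epsilon)^2$, we have
$\|\x^n\|\geq\frac12e^{-3\eta n}\|\x^0\|$. Given $\w$, let $K$ be the largest
power of $4$ with $C_1K^{L+4}\leq\w$. Then
\[
\eta=O\big(\w^{-(L-3/4)/(L+4)}\big),\qquad
\frac{L-3/4}{L+4}>1-\frac{14.25}{|V|}>\theta ,
\]
because $L+4>|V|/3$. So $3\eta\leq\w^{-\theta}$ for large $\w$, which proves (1).

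\textbf{Step 4: One problem for all $\w$.} List the pairs $(K,n_0)$ so that each
occurs infinitely often. For the $k$-th pair, take a scale $\omega_k$ and the
functions \eqref{eq:minor} with $\tau_r\leq3n_0$. Let $f_\alpha$ be the supremum
of $\sigma_\alpha$ and all these functions. Lemma \ref{lem:epi} applies as
before.

Choose $\omega_k\to0$ inductively. The functions for the earlier pairs are all
negative on a neighborhood of $0$, so they are negative at the new points
$\omega_kp_r$ if $\omega_k$ is small. The new functions are bounded above by
$\omega_k\|\zeta\|\|x\|$, so for small $\omega_k$ they lie below the positive
values prescribed at the finitely many earlier points. Thus \eqref{eq:sub} holds
for all the included visits of every pair. Steps 2 and 3 then give $n_0$ rounds
satisfying \eqref{eq:slow}, and we continue the run arbitrarily. Along the
occurrences of a fixed pair, $F(\z^0)\to0$. This proves (2).
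\end{proof}

\section{Improving the upper bound}

In this section, we show that the exponent in Theorem \ref{thm:main} cannot be
$1$, and that its examples need more than one multiplier.

\begin{thm}\label{thm:upper}
(Upper bound) Suppose Assumption \ref{as:sets} holds, and let $N=|V|+|E|$. There
are $c,F_0>0$, independent of $\w$, such that the following hold in any run of
Algorithm \ref{alg} once $F(\z^n)\leq F_0$.
\begin{enumerate}
\item $F(\z^{n+1})\leq\big(1-c\,\w^{-(1-2/(N+1))}\big)F(\z^n)$.
\item If $M$ is a singleton, then $F(\z^{n+2})\leq(1-c)F(\z^n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\x(t),\z(t),F(t)$ for the values after step $t$. Constants $C$ do not
depend on $\w$ or on the run. The \emph{oscillation} of a stretch of steps is the
diameter of its set of iterates, including the initial one. Suppose that each
block $\alpha$ in a set $S$ was last updated at step $t_\alpha\leq b$, and that
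$\z'$ agrees with $\z(b)$ outside $S$. Since
$\x(t_\alpha)\in\partial\delta^*_{A_\alpha}(\z_\alpha(b))$,
\begin{equation}\label{eq:basic}
F(\z')\geq F(b)+\tfrac12\|\x'-\x(b)\|^2
+\sum_{\alpha\in S}\ip{\x(t_\alpha)-\x(b)}{\z'_\alpha-\z_\alpha(b)} .
\end{equation}

\textbf{Step 1: An error bound.} Take $F_0$ with $\sqrt{2F_0}\mathbb B\subset U$.
Suppose $F(\z)\leq F_0$ and $z_i\in N_{C_i}(p_i)$, with $p_i\in U$ for all $i$.
By Assumption \ref{as:sets}(4) and (7),
$d(z_i,N_{C_i}(0))\leq\kappa_3M_{\max}\|p_i\|$. By \eqref{eq:mass} and (8),
\begin{equation}\label{eq:eb}
d\big((z_i)_{i\in V},M\big)\leq C\big(\|\x\|+\max_i\|p_i\|\big).
\end{equation}
Adjusting the edge variables, we find a minimizer of $F$ whose distance from $\z$
obeys a bound of the same form. Use it as $\z'$ in \eqref{eq:basic}, with $b$ the
end of a round whose oscillation is $g$. This gives
$F(b)\leq Cg(\sqrt{F(b)}+g)$, and so
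\begin{equation}\label{eq:osc}
F(b)\leq Cg^2 .
\end{equation}

\textbf{Step 2: Proof of (1).} We claim that a stretch of $w$ steps that uses at
most $k$ blocks and lowers $F$ by $\delta$ has squared oscillation at most
$Cw^{\theta_k}\delta$, where $\theta_k=1-2/(k+1)$. With $k=N$ and
\eqref{eq:osc}, this proves (1).

The claim is clear for $k=1$. For the induction step, it suffices to bound the
distance between the endpoints of a stretch $(a,b]$ that uses $k$ blocks. Cut it
into consecutive minimal pieces that use all $k$ blocks, and a remainder. Apart
from its last step, piece $i$ uses $k-1$ blocks. So its oscillation $g_i$, length
$w_i$ and decrease $\delta_i$ satisfy $g_i^2\leq Cw_i^{\theta_{k-1}}\delta_i$.
The same bound holds for the remainder. With $q=2/(1+\theta_{k-1})$, H\"older's
inequality gives
\[
\sum_ig_i^q\leq C(w^{\theta_{k-1}}\delta)^{q/2}.
\]
We may assume $\delta>0$. Put $g=w^{\theta_k-1/2}\sqrt\delta$, and let $b'$ be
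the end of the last piece with $g_i\leq g$, or $b'=a$ if there is none. The steps
have total length at most $\sqrt{2w\delta}$. So \eqref{eq:basic} at $b'$, with
$\z'=\z(a)$, gives
\[
\tfrac12\|\x(a)-\x(b')\|^2\leq\delta+g\sqrt{2w\delta}\leq Cw^{\theta_k}\delta .
\]
The oscillations of the later pieces sum to at most
$g^{1-q}\sum_ig_i^q\leq C(w^{\theta_k}\delta)^{1/2}$, where we used
$\theta_k=(1+\theta_{k-1})/(3-\theta_{k-1})$. The claim follows.

\textbf{Step 3: Proof of (2).} Let $R^2=F(\z^n)>0$. By \eqref{eq:eb}, the vertex
multipliers stay within $CR$ of the unique point of $M$ throughout round $n+2$.
We claim that a stretch $(a,b]$ of this round that uses at most $k$ blocks and
lowers $F$ by $\delta$ has oscillation at most $CR(\delta/R^2)^{2^{-k}}$.

This is clear for $k=1$. Suppose the stretch uses exactly $k$ blocks. The
function $F$ depends on the edge variables only through their sum, and this sum
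changes by at most $CR$. So, redistributing the change among the edges that are
used, we find $\z'$ with $F(\z')=F(a)$, $\x'=\x(a)$ and $\|\z'-\z(b)\|\leq CR$
that agrees with $\z(b)$ on the unused blocks. Only $k-1$ blocks are used after
the earliest of the $t_\alpha$. By \eqref{eq:basic} and induction,
\[
\tfrac12\|\x(a)-\x(b)\|^2\leq\delta+CR^2(\delta/R^2)^{2^{1-k}},
\]
which proves the claim. By \eqref{eq:osc}, the ratio $t=F(\z^{n+2})/R^2$
satisfies $t\leq C(1-t)^{2^{1-N}}$. Hence $t$ is bounded away from $1$.
\end{proof}

\begin{thebibliography}{NOOT09}
\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for finding
projections onto the intersection of convex sets in Hilbert spaces}, Advances in
Order Restricted Statistical Inference, Springer, 1986, 28--47.
\bibitem[BP22]{BP22} J. Bolte and E. Pauwels, \emph{Curiosities and
counterexamples in smooth convex optimization}, Math. Program. 195 (2022).
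\bibitem[DH94]{DH94} F. Deutsch and H. Hundal, \emph{The rate of convergence of
Dykstra's cyclic projections algorithm: the polyhedral case}, Numer. Funct.
Anal. Optim. 15 (1994).
\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted least
squares regression}, J. Amer. Statist. Assoc. 78 (1983).
\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection
algorithm via duality}, Metrika 36 (1989).
\bibitem[IP90]{IP90} A.N. Iusem and A.R. De Pierro, \emph{On the convergence
properties of Hildreth's quadratic programming algorithm}, Math. Program. 47
(1990).
\bibitem[KKM09]{KKM09} B. Kirchheim, E. Kopeck\'a and S. M\"uller, \emph{Do
projections stay close together?}, J. Math. Anal. Appl. 350 (2009).
\bibitem[KP17]{KP17} E. Kopeck\'a and A. Paszkiewicz, \emph{Strange products of
projections}, Israel J. Math. 219 (2017).
\bibitem[NOOT09]{NOOT09} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J.N.
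Tsitsiklis, \emph{On distributed averaging algorithms and quantization effects},
IEEE Trans. Automat. Control 54 (2009).
\bibitem[Pan18a]{Pan18a} C.H.J. Pang, \emph{Distributed deterministic
asynchronous algorithms in time-varying graphs through Dykstra splitting},
arXiv:1804.11223.
\bibitem[Pan18b]{Pan18b} C.H.J. Pang, \emph{Linear convergence of distributed
Dykstra's algorithm for sets under an intersection property}, arXiv:1812.03773.
\bibitem[Par26]{Par26} J. Park, \emph{A sharp convergence estimate for successive
subspace correction methods for composite quadratic optimization},
arXiv:2612.49630.
\bibitem[Pow73]{Pow73} M.J.D. Powell, \emph{On search directions for
minimization algorithms}, Math. Program. 4 (1973).
\bibitem[Roc70]{Roc70} R.T. Rockafellar, \emph{Convex Analysis}, Princeton
University Press, 1970.
\bibitem[SY21]{SY21} R. Sun and Y. Ye, \emph{Worst-case complexity of cyclic
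coordinate descent: $O(n^2)$ gap with randomized version}, Math. Program. 185
(2021).
\bibitem[WP23]{WP23} X. Wang and T.K. Pong, \emph{Convergence rate analysis of a
Dykstra-type projection algorithm}, arXiv:2301.03026.
\end{thebibliography}
\end{document}
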